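# Local Best Chebyshev Approximation of Typical Functions by Regular Analytic Families

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Best linear Chebyshev approximations are characterized by a condition of "zero in the convex hull" type (see [7] for a survey). Andreassen and Watson [1] showed that this condition remains necessary for nonlinear families subject to constraints, and asked how far it is sufficient. Under mild hypotheses they found that it characterizes the *weak* local best approximations, from which no open cone of descent directions issues. These need not be local minima.

There are two established ways of going further. If the tangent spaces satisfy the Haar condition, every stationary point is a local best approximation, and a deformation argument gives uniqueness (Wulbert [15], Braess [2, 3]). This theory is essentially confined to one variable. Alternatively one may use second order conditions [4, 8, 11] and Morse theory [9], which describe the local solutions well when the data are smooth and nondegenerate.

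In this paper we describe the local best approximations, without a Haar condition, for a function $f$ which is typical in the sense of Baire category. The family is analytic in the variables and regularly parametrized, and the constraints satisfy the usual constraint qualification. The results are as follows.

(a) If the feasible set is connected and its parts of bounded error are compact, a typical $f$ has either **exactly one or infinitely many** local best approximations. If in addition the feasible set is not contractible, there are infinitely many (Theorem 2 and its corollary).

(b) The cause is that, for typical $f$, every limit of stationary points of the $L_\nu$ problems as $\nu\to\infty$, saddle points and maxima included, is a limit of local best Chebyshev approximations (Theorem 1).

(c) For typical $f$, the condition of [1] characterizes the *closure* of the set of local best approximations, provided the family is given a typical polynomial perturbation. No perturbation is needed for unconstrained nondegenerate exponential sums in any number of variables (Theorem 3).

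(d) If the bounds in the inequality constraints are also typical, the local best approximations themselves are characterized by a first order condition (Theorem 4).

These statements hold for continuous $f$. They also hold in the little Hölder spaces of order less than 1 on a cube, and of order less than 2 in the periodic case. For (a), both thresholds are sharp.

Category methods are known to give uniqueness of global best approximations [6], and the density of strong uniqueness has been studied for linear families [12, 13]; Theorem 4 is a nonlinear counterpart of that work. The nearest analogue of (a) that we know is Zamfirescu's theorem [16] that most points lie on infinitely many normals to a typical convex surface. There the surface is irregular, whereas our family is fixed and smooth. For exponential sums in one variable Braess [3] obtained a finite bound on the number of local best approximations, and that number can exceed one. This does not conflict with (a), since that family is singular where terms vanish or coalesce. Our proofs borrow Fort's argument on semicontinuous maps [5], Pólya's use of $L_\nu$ norms [14], and the deformation method of [2].

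Let $X$ be either the cube $[-1,1]^d$, in which case we put $\kappa=1$, or the $d$-dimensional torus, in which case we put $\kappa=2$. The measure $dx$ on $X$ has mass one, and $\|\cdot\|$ is the maximum norm. Let $U\subset\mathbb R^n$ be open, let $\phi\in C^2(X\times U)$, and let

$$\Omega=\{\alpha\in U\mid e(\alpha)=0,\ \ p_j(x,\alpha)\ge0,\ x\in X,\ j=1,\dots,m\}$$

be nonempty. Here $e\in C^2(U,\mathbb R^l)$, $l<n$, and the $p_j$ and $v_j=\nabla_\alpha p_j$ are continuous on $X\times U$. Either $l$ or $m$ may be zero. The problem is to minimize

$$F(\alpha)=\|r(\alpha)\|,\qquad r(x,\alpha)=f(x)-\phi(x,\alpha),$$

over $\Omega$. A local minimizer is a local best approximation, and $L(f)$ denotes the set of these.

We write $v_0=\nabla_\alpha\phi$, $A(\alpha)$ for the Jacobian matrix of $e$, and $P(\alpha)$ for the orthogonal projection onto $\ker A(\alpha)$. Further,

$$B_0(\alpha)=\{x\mid |r(x,\alpha)|=F(\alpha)\},\qquad B_j(\alpha)=\{x\mid p_j(x,\alpha)=0\},\quad j\ge1,$$

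$$T(\alpha)=\{u\in\ker A(\alpha)\mid v_j(x,\alpha)^Tu\ge0,\ x\in B_j(\alpha),\ j\ge1\}.$$

A vector $u\in T(\alpha)$ is *inward* if all these inequalities are strict. Our hypotheses are the following.

(H1) For each $\alpha\in U$, the functions $\phi(-,\alpha)$ and $v_0(-,\alpha)$ are real analytic, and the $n$ components of $v_0(-,\alpha)$ are linearly independent.

(H2) At each $\alpha\in\Omega$, the matrix $A(\alpha)$ has rank $l$ and an inward vector exists.

By (H1), the map $\alpha\mapsto\phi(-,\alpha)$ is locally injective. Also, if $O\subset X$ is open and nonempty, then

$$\int_O|v_0(x,\alpha)^Tu|\,dx\ge\gamma|u|,\qquad u\in\mathbb R^n,\tag{1.1}$$

with $\gamma>0$ locally uniformly in $\alpha$.

We use several standard consequences of (H2) [8, 10]. The inward vectors are dense in $T(\alpha)$, which is the tangent cone to $\Omega$. If $u$ is inward at $\alpha$, then $P(\beta)u$ is inward at every $\beta\in\Omega$ near $\alpha$. The set $\Omega$ is a topological manifold with boundary. Finally, there remain feasible points near $\alpha$ when uniformly small functions of $x$ are added to the $p_j$.

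**DEFINITION 1.** Let $\mathfrak B$ be a Banach space with $C^\kappa(X)\subset\mathfrak B\subset C(X)$, where the first inclusion is compact with dense range and the second is continuous. A property holds for *typical* $f\in\mathfrak B$ if it fails only on a set of first category.

**DEFINITION 2.** An *active point* at $\alpha\in\Omega$ is a pair $(j,x)$ with $x\in B_j(\alpha)$. Its *vector* is $\operatorname{sign}r(x,\alpha)\,v_0(x,\alpha)$ if $j=0$, and $v_j(x,\alpha)$ otherwise. We call $\alpha$ *stationary*, and write $\alpha\in W(f)$, if there are $q\le n-l+1$ active points whose vectors $a_i$ satisfy

$$0\in\operatorname{conv}\{P(\alpha)a_1,\dots,P(\alpha)a_q\}.\tag{1.2}$$

*Remark 1.* We may take for $\mathfrak B$ the space $C(X)$, or the closure of the smooth functions in the Hölder space $C^s(X)$ with $s<\kappa$. In every case $\mathfrak B$ is separable, and a sequence which is bounded in $C^\kappa$ and tends uniformly to zero tends to zero in $\mathfrak B$.

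*Remark 2.* Condition (1.2) is that of [1], and under the hypotheses made there $W(f)$ is the set of weak local best approximations. By separation and Carathéodory's theorem, $\alpha$ fails to be stationary exactly when some $u\in\ker A(\alpha)$ has $a^Tu>0$ for every active vector $a$. In particular $L(f)\subset W(f)$.

The space $\mathfrak B$ is fixed from now on, and closures of subsets of $\Omega$ are taken in $\Omega$.

## 2. THE LIMITS OF LOCAL BEST APPROXIMATIONS

Throughout this section we assume (H1) and (H2). For $\nu\ge2$ put

$$G_\nu(\alpha)=\int_X|r(x,\alpha)|^\nu dx,\qquad F_\nu=G_\nu^{1/\nu}.$$

The functions $F_\nu$ increase to $F$, uniformly on compact sets by Dini's theorem. We call $\alpha\in\Omega$ stationary for $G_\nu$ if $\nabla G_\nu(\alpha)^Tu\ge0$ for all $u\in T(\alpha)$. Let $\Pi(f)$ be the set of limits in $\Omega$ of sequences $\alpha_k$ which are stationary for $G_{\nu_k}$, where $\nu_k\to\infty$. This set is closed.

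**DEFINITION 3.** For $\varepsilon>0$ let

$$Y_\varepsilon(\alpha)=\{(x,\theta)\in X\times\{\pm1\}\mid\theta r(x,\alpha)>F(\alpha)-\varepsilon\}.$$

A point $\alpha\in\Omega$ is *$\varepsilon$-sharp* if for every nonzero $u\in T(\alpha)$ there is $(x,\theta)\in Y_\varepsilon(\alpha)$ with $\theta v_0(x,\alpha)^Tu<0$. The set $\Sigma(f)$ consists of the points which lie, for every $\varepsilon>0$, in the closure of the set of $\varepsilon$-sharp points.

A point which is $\varepsilon$-sharp for $f$ is $(\varepsilon+2\|f-g\|)$-sharp for $g$. Hence the map $f\mapsto\Sigma(f)$ has closed graph.

**LEMMA 1.** *For every $f\in C(X)$ we have $\Pi(f)\subset\Sigma(f)\subset W(f)$, and $\Pi(f)$ contains every strict local best approximation.*

*Proof.* Let $\alpha_k\to\alpha$ be as in the definition of $\Pi(f)$, and put $E=F(\alpha)$. If $E=0$, then $\alpha$ is $\varepsilon$-sharp for all $\varepsilon$. Otherwise let $0<\varepsilon<E$ and

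$$O=\{x\mid|r(x,\alpha)|>E-\varepsilon/3\}.$$

For large $k$ we have $|r(x,\alpha_k)|>E-\varepsilon/2$ on $O$, and $F(\alpha_k)-\varepsilon<E-2\varepsilon/3$.

If $\alpha_k$ is not $\varepsilon$-sharp, there is a unit vector $u\in T(\alpha_k)$ such that $\operatorname{sign}r(x,\alpha_k)\,v_0(x,\alpha_k)^Tu\ge0$ wherever $|r(x,\alpha_k)|\ge E-2\varepsilon/3$. Then (1.1) gives

$$-\nu_k^{-1}\nabla G_{\nu_k}(\alpha_k)^Tu\ge\gamma(E-\varepsilon/2)^{\nu_k-1}-C(E-2\varepsilon/3)^{\nu_k-1},$$

with $\gamma>0$ and $C$ independent of $k$. For large $k$ the right side is positive, which contradicts stationarity. Thus $\alpha\in\Sigma(f)$.

If $\alpha\notin W(f)$, take $u$ as in Remark 2. For small $\varepsilon$ and all $\beta\in\Omega$ near $\alpha$, the vector $P(\beta)u$ is inward and $\theta v_0(x,\beta)^TP(\beta)u>0$ on $Y_\varepsilon(\beta)$. So $\alpha\notin\Sigma(f)$.

Finally, if $\alpha$ is the only minimizer of $F$ on a compact neighborhood, then the minimizers of $F_\nu$ on that neighborhood tend to $\alpha$. For large $\nu$ they are stationary for $G_\nu$. ∎

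We next show how to turn an $\varepsilon$-sharp point into a local best approximation by flattening the peaks of the error. Fix a smooth function $\omega$ on $[0,\infty)$ which is constant on $[2,\infty)$ and satisfies $\min(t,1)\le\omega(t)\le t$. Fix also a smooth odd nondecreasing function $\zeta$ with $\zeta=0$ on $[0,\frac14]$ and $\zeta=1$ on $[\frac12,\infty)$. For $0<\varepsilon\le F(\alpha)/4$ define

$$f_{\alpha,\varepsilon}=f+\varepsilon\,\zeta\!\left(\frac{r(\alpha)}{F(\alpha)}\right)\omega\!\left(\frac{\sigma}{\varepsilon}\right),\qquad\sigma=F(\alpha)-|r(\alpha)|.\tag{2.1}$$

Let $r^*$ and $F^*$ denote the error and its norm when $f$ is replaced by $f_{\alpha,\varepsilon}$.

**LEMMA 2.** *Let $f\in C^\kappa(X)$.*

(i) *$f_{\alpha,\varepsilon}\in C^\kappa(X)$, and $f_{\alpha,\varepsilon}\to f$ in $\mathfrak B$ as $\varepsilon\to0$, uniformly for $\alpha$ in compact sets on which $F>0$.*

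(ii) *$F^*(\alpha)=F(\alpha)=\theta r^*(x,\alpha)$ for all $(x,\theta)\in Y_\varepsilon(\alpha)$.*

(iii) *If $\alpha$ is $\varepsilon$-sharp, it is a strict local best approximation to $f_{\alpha,\varepsilon}$.*

(iv) *If $\|\phi(\beta)-\phi(\alpha)\|\le F(\alpha)/4$ and $F^*(\beta)\le F(\alpha)$, then*

$$|r(x,\beta)|\le\max\{|r(x,\alpha)|,\ F(\alpha)-\varepsilon\},\qquad x\in X.$$

*Proof.* (i) The added term in (2.1) is of class $C^\kappa$, because $\zeta$ vanishes near zero. It is uniformly $O(\varepsilon)$. Where $\sigma\ge2\varepsilon$, its derivatives up to order $\kappa$ are also $O(\varepsilon)$. Where $\sigma<2\varepsilon$ it equals $\pm\varepsilon\omega(\sigma/\varepsilon)$, whose gradient is bounded.

On the torus we must also bound the Hessian, which in the latter region is

$$\pm\left(\omega'\,\nabla^2\sigma+\varepsilon^{-1}\omega''\,\nabla\sigma\nabla\sigma^T\right).$$

Here $\sigma$ agrees locally with one of the functions $F(\alpha)\mp r(\alpha)$, which are nonnegative and of class $C^2$ on the whole torus. Taylor's formula therefore gives $|\nabla\sigma|^2\le C\sigma\le2C\varepsilon$. So the added term is bounded in $C^\kappa$, and Remark 1 applies.

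(ii) We have $|r^*(\alpha)|\le|r(\alpha)|+\sigma=F(\alpha)$, with equality where $\sigma\le\varepsilon$.

(iii) Otherwise there are $\beta_k\in\Omega\setminus\{\alpha\}$ tending to $\alpha$, with $F^*(\beta_k)\le F(\alpha)$ and $(\beta_k-\alpha)/|\beta_k-\alpha|\to u\in T(\alpha)$. Choose $(x,\theta)\in Y_\varepsilon(\alpha)$ with $\theta v_0(x,\alpha)^Tu<0$. By (ii), $\theta r^*(x,\beta_k)>F(\alpha)$ for large $k$, a contradiction.

(iv) Where $|r(\alpha)|\ge F(\alpha)/2$, the errors $r(\alpha)$ and $r(\beta)$ have the same sign. There

$$|r(\beta)|+\min(\sigma,\varepsilon)\le|r^*(\beta)|\le F(\alpha),$$

which is the required inequality. Elsewhere $|r(\beta)|\le3F(\alpha)/4\le F(\alpha)-\varepsilon$. ∎

**LEMMA 3.** *Let $f\in C^\kappa(X)$, and let $K\subset\Omega$ be a nonempty compact set on which $\alpha\mapsto\phi(\alpha)$ is injective and*

$$E=\min_KF>4\operatorname{diam}\phi(K).\tag{2.2}$$

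*For each $\varepsilon\in(0,E/4]$ there is $\alpha\in K$ which is the only best approximation from $K$ to $f_{\alpha,\varepsilon}$, and which is $\varepsilon$-sharp for $f$ if it is interior to $K$ relative to $\Omega$.*

*Proof.* Let $\alpha$ minimize

$$H(\beta)=\int_X\big(|r(x,\beta)|-E+\varepsilon/2\big)_+^\nu\,dx$$

over $K$. Since $H^{1/\nu}\to F-E+\varepsilon/2$ uniformly on $K$, we may choose $\nu\ge2$ so large that $F(\alpha)<E+\varepsilon/2$. The set $O=\{x\mid|r(x,\alpha)|>E-\varepsilon/2\}$ is open and nonempty.

Suppose that $\beta\in K$ and $F^*(\beta)\le F(\alpha)$. By Lemma 2(iv), the integrand of $H(\beta)$ nowhere exceeds that of $H(\alpha)$. By minimality the two integrands are equal. Thus $|r(\beta)|=|r(\alpha)|$ on $O$, and the signs agree by (2.2). Analyticity gives $\phi(\beta)=\phi(\alpha)$, so $\beta=\alpha$.

If $\alpha$ is not $\varepsilon$-sharp, some nonzero $u\in T(\alpha)$ has $\operatorname{sign}r(x,\alpha)\,v_0(x,\alpha)^Tu\ge0$ on $O$. Then $\nabla H(\alpha)^Tu<0$ by (1.1), and $\alpha$ cannot be interior to $K$. ∎

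**THEOREM 1.** *Assume* (H1) *and* (H2). *For typical $f\in\mathfrak B$, every local best approximation is strict, and*

$$\overline{L(f)}=\Pi(f)=\Sigma(f).$$

*Proof.* The set $\phi(U)$ is a countable union of compact subsets of $\mathfrak B$. So $F>0$ on $U$ for typical $f$. Let $\mathcal K$ be the countable family of nonempty intersections of $\Omega$ with closed rational balls in $U$ on which $\phi$ is injective.

For $K\in\mathcal K$, condition (2.2) defines an open set of functions $f$. Within it, those $f$ whose best approximations from $K$ form a set of diameter less than $1/k$ form an open subset. This subset is dense by Lemmas 2(i) and 3. Hence a typical $f$ has a unique best approximation from every $K\in\mathcal K$ satisfying (2.2). Every local best approximation to such an $f$ minimizes $F$ on a neighborhood $K$ of this kind, and is therefore strict.

Now let $K,K'\in\mathcal K$, with $K$ contained in the relative interior $V$ of $K'$. The set

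$$\mathcal A=\{f\in\mathfrak B\mid\Sigma(f)\cap K\ne\emptyset\}$$

is closed. Let $\mathcal O$ be the interior of the set of $f$ having a local best approximation in $V$. It contains every $f$ having a strict local best approximation in $V$, since a uniformly small change of $F$ leaves a local minimum nearby.

We claim that the closed set $\mathcal A\setminus\mathcal O$ has empty interior. Otherwise its interior contains some $f\in C^\kappa(X)$ with $F>0$ on $K'$. For every small $\varepsilon$ there is an $\varepsilon$-sharp point $\alpha_\varepsilon\in V$. By Lemma 2, the functions $f_{\alpha_\varepsilon,\varepsilon}$ belong to $\mathcal O$ and tend to $f$, a contradiction.

A typical $f$ lies in none of the countably many sets $\mathcal A\setminus\mathcal O$. For such $f$ we have $\Sigma(f)\subset\overline{L(f)}$. Since the points of $L(f)$ are strict, Lemma 1 gives $\overline{L(f)}\subset\Pi(f)\subset\Sigma(f)$. ∎

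## 3. THE NUMBER OF LOCAL BEST APPROXIMATIONS

**THEOREM 2.** *Assume* (H1) *and* (H2). *The following holds for typical $f\in\mathfrak B$. Let $c\le\infty$, and let $V$ be a connected component of $\{\alpha\in\Omega\mid F(\alpha)<c\}$ such that*

$$V_b=\{\alpha\in V\mid F(\alpha)\le b\}$$

*is compact for every $b<c$. Then either $V$ contains infinitely many local best approximations, or it contains exactly one and is contractible.*

*Proof.* Let $f$ be as in Theorem 1. The set $V$ is open in $\Omega$ and path connected, and $F$ attains its minimum on $V$. Suppose that $L(f)\cap V=\{\alpha^1,\dots,\alpha^s\}$ is finite. By Theorem 1, these points are strict local minima and are the only points of $\Pi(f)$ in $V$.

Choose disjoint compact contractible neighborhoods $D_i\subset V$ of the $\alpha^i$, and $\delta>0$, such that $F>F(\alpha^i)+\delta$ on the boundary $\partial D_i$ of $D_i$ in $\Omega$. We show that any compact set $C\subset V$ can be deformed within $V$ into $\bigcup D_i$, the points $\alpha^i$ remaining fixed.

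Take $b'<b<c$ with $F<b'$ on $C$. For $\nu$ sufficiently large we have

$$F_\nu>b'\ \text{ on }\{\alpha\in V\mid F(\alpha)=b\},\qquad F_\nu>F(\alpha^i)+\delta\ \text{ on }\partial D_i.\tag{3.1}$$

Put

$$N_i=\{\beta\in\operatorname{int}D_i\mid F_\nu(\beta)<F(\alpha^i)+\delta\},\qquad N=\bigcup_iN_i.$$

Since $F_\nu\le F$, the set $N_i$ contains a neighborhood of $\alpha^i$ which does not depend on $\nu$. By the compactness of $V_b$ and the definition of $\Pi(f)$, we may therefore fix $\nu$ so large that $G_\nu$ has no stationary point in $V_b\setminus N$.

At each $\alpha\in V_b\setminus N$ there is then an inward vector $u$ with $\nabla G_\nu(\alpha)^Tu<0$. The vector $P(\beta)u$ has the same two properties at all $\beta\in\Omega$ in some ball about $\alpha$. We take this ball to avoid the $\alpha^i$, and so small that $A$ has rank $l$ on it. Using finitely many such balls and smooth functions $\chi_k\ge0$ with compact support in them, we obtain a $C^1$ vector field

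$$\xi(\beta)=\sum_k\chi_k(\beta)P(\beta)u_k$$

with the following properties. It has compact support in $U$ and satisfies $A\xi=0$. It vanishes at the $\alpha^i$, and nowhere on $V_b\setminus N$. At any point of $\Omega$ where it does not vanish, it is inward and $\nabla G_\nu^T\xi<0$.

The forward flow of $\xi$ preserves $\Omega$. Indeed, $e$ is constant along trajectories. If a nonconstant trajectory is at $\beta\in\Omega$, then for a short time $p_j(x,-)$ increases along it for $x$ near $B_j(\beta)$, and stays positive for the other $x$. Since $\Omega$ is closed in $U$, the trajectory never leaves it.

Along these trajectories $F_\nu$ does not increase. By (3.1), a trajectory starting in $C$ stays in $V_b$, and one which enters $N_i$ stays there. On the compact set $V_b\setminus N$, the function $G_\nu$ decreases at a rate bounded away from zero. Hence after a fixed time the whole of $C$ has been carried into $N$, as required.

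If $s\ge2$, a path from $\alpha^1$ to $\alpha^2$ would be deformed into a path joining them in $\bigcup D_i$, which is impossible. So $s=1$. Every map of a sphere into $V$ is then homotopic to a map into $D_1$, and hence to a constant. As a manifold with boundary, $V$ has the homotopy type of a CW complex, and it is contractible by Whitehead's theorem. ∎

**COROLLARY.** *Assume* (H1) *and* (H2). *Let $\Omega$ be connected, and let $\{\alpha\in\Omega\mid\|\phi(\alpha)\|\le b\}$ be compact for every $b$.*

(i) *A typical $f\in\mathfrak B$ has either exactly one or infinitely many local best approximations. If $\Omega$ is not contractible, it has infinitely many.*

(ii) *If some $f_0\in C(X)$ has two strict local best approximations, then a typical $f\in\mathfrak B$ with $\|f-f_0\|$ sufficiently small has infinitely many.*

(iii) *If there is no such $f_0$, then $\{\alpha\in\Omega\mid F(\alpha)<c\}$ is empty or contractible for every $f\in C(X)$ and every $c$.*

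*Proof.* For (i), take $c=\infty$ in Theorem 2. For (ii), note that every $f$ near $f_0$ has at least two local best approximations.

In case (iii) a typical function has exactly one local best approximation. Each component of one of its sublevel sets contains a local best approximation, so these sets are empty or contractible by Theorem 2. Now let $f$ be arbitrary and let $C\subset\{F<c\}$ be compact. A typical function close to $f$ has an error norm $\tilde F$ with $C\subset\{\tilde F<c'\}\subset\{F<c\}$ for some $c'$. So $C$ contracts to a point in $\{F<c\}$, and Whitehead's theorem applies again. ∎

*Remark.* For these families, therefore, the supremum over $f$ of the number of strict local best approximations is either 1 or $\infty$. Part (i) applies even to linear families. For instance, a typical continuous function has infinitely many local best approximations by polynomials of degree at most $k\ge1$ with a prescribed positive $L_2$ norm, because the feasible set is a sphere.

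The following example shows that $\mathfrak B$ cannot be replaced by $C^\kappa(X)$.

EXAMPLE 1. Let $\Omega$ be the circle $\alpha=(\cos t,\sin t)$.

On the one-dimensional torus take $\phi=\alpha_1\cos x+\alpha_2\sin x$. Let $f$ be close in $C^2$ to $R(2+\cos2x)$, with $R$ large. Then $r>0$, and its maximum is attained at one of two points $x_0(t)$, $x_1(t)$ lying within $O(1/R)$ of $0$ and $\pi$. The implicit function theorem gives $x_i'(t)=O(1/R)$. The values of $r$ at these points have derivatives $-\sin(x_i(t)-t)$. They therefore differ by $O(1/R)$, in $C^2$, from $f(0)-\cos t$ and $f(\pi)+\cos t$. Their maximum $F$ has exactly two local minima, at the points where the two graphs cross.

On $[-1,1]$ take $\phi=\alpha_1(1-x^2)+\alpha_2x$. Let $f$ be close in $C^1$ to $2+Rx^2$. Only the endpoints can be extreme, so $F=\max\{f(1)-\alpha_2,\ f(-1)+\alpha_2\}$. Again there are exactly two local minima.

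In each case a whole open subset of $C^\kappa(X)$ has exactly two local best approximations, while a typical $f\in\mathfrak B$ has infinitely many.

## 4. THE SUFFICIENCY OF THE FIRST ORDER CONDITIONS

We now return to the question of [1]. Let $\mathcal P$ be the space of polynomials of total degree at most $2n$, algebraic on the cube and trigonometric on the torus. It has dimension greater than $2n$, and it interpolates arbitrary values at any $n+1$ distinct points.

**THEOREM 3.** *Assume* (H1) *and* (H2). *In each of the following cases, $W(f)=\overline{L(f)}$ for typical $f\in\mathfrak B$.*

(i) *The family is replaced by $\phi(x,\alpha)+\alpha^Tw(x)$, where $w$ lies outside a set of first category in $\mathcal P^n$. The constraints are unchanged.*

(ii) *$X$ is the cube, $l=m=0$, and for each $\alpha$ the components of $v_0(-,\alpha)$ span the restriction to $X$ of a translation invariant space of analytic functions on $\mathbb R^d$.*

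*Proof.* (i) We first check that (H1) is preserved. Let $\pi$ be a continuous projection of $C(X)$ onto $\mathcal P$. If the components of $v_0(-,\alpha)+w$ are dependent, then for some $i$ and some real $u_k$,

$$w_i=-\pi v_{0i}(\alpha)-\sum_{k\ne i}u_k\big(\pi v_{0k}(\alpha)+w_k\big).$$

Such $w$ lie in finitely many $C^1$ images of manifolds of dimension $2n-1+(n-1)\dim\mathcal P<n\dim\mathcal P$. They form a $\sigma$-compact null set, which is of first category, and we discard them. By Theorem 1 and Lemma 1 it remains to prove that $W(f)\subset\Sigma(f)$.

Let $Z(w)$ be the set of configurations

$$z=\big(\alpha,(x_i,\theta_i)_{i=0}^n\big)\in\Omega\times(X\times\{\pm1\})^{n+1}$$

for which no $u\in T(\alpha)$ satisfies

$$\theta_i\big(v_0(x_i,\alpha)+w(x_i)\big)^Tu>0,\qquad i=0,\dots,n.\tag{4.1}$$

A solution of (4.1) may be taken inward, and its projections then solve (4.1) for all nearby $z$ and $w$. Hence $Z$ has closed graph. For $K$ in a countable base of compact neighborhoods, the set $\{w\mid Z(w)\cap K\ne\emptyset\}$ is closed, and we discard its boundary. For each remaining $w$, every neighborhood of a point of $Z(w)$ meets $Z(\tilde w)$ for all $\tilde w$ sufficiently near $w$.

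Fix such a $w$, work with the modified family, and write $v=v_0+w$. Let $\alpha\in W(f)$ and $\varepsilon>0$. We may assume that $F(\alpha)>0$. By (H2), some point of $B_0(\alpha)$ has positive weight in (1.2). Listing the points of $B_0(\alpha)$ which occur there, with their signs and with repetitions if necessary, we obtain a configuration $z\in Z(w)$.

Choose an open neighborhood $O$ of $x_0$ such that $O\times\{\theta_0\}\subset Y_\varepsilon(\beta)$ for all $\beta$ near $\alpha$, and put

$$a=\theta_0\int_Ov(x,\alpha)\,dx.$$

By (1.1) and continuity there is $\gamma>0$ such that, for $\beta$ near $\alpha$ and $|u|=1$,

$$\theta_0v(x,\beta)^Tu\ge0\ \text{ on }O\quad\text{implies}\quad a^Tu\ge\gamma.\tag{4.2}$$

Choose $w'\in\mathcal P^n$ with $\theta_iw'(x_i)=a$ for all $i$. As $t\downarrow0$, there are configurations $(\beta,(x_i',\theta_i))\in Z(w+tw')$ tending to $z$.

Suppose that $t$ is small and $\beta$ is not $\varepsilon$-sharp. Then some unit vector $u\in T(\beta)$ has $\theta v(x,\beta)^Tu\ge0$ on $Y_\varepsilon(\beta)$. This set contains every $(x_i',\theta_i)$, so (4.2) gives

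$$\theta_i\big(v(x_i',\beta)+tw'(x_i')\big)^Tu\ge t\gamma/2>0,\qquad i=0,\dots,n.$$

This contradicts the definition of $Z(w+tw')$. Hence $\alpha\in\Sigma(f)$.

(ii) We first show that for typical $f$ no set $B_0(\alpha)$ meets $\partial X$. For compact $K\subset U$, the functions $f$ for which this happens with some $\alpha\in K$ form a closed set. Given $f\in C^1(X)$, add to it

$$h_\varepsilon(x)=R\varepsilon\,\psi\big((1-\max_i|x_i|)/\varepsilon\big),$$

where $\psi$ is smooth with compact support, $\psi(0)=0$, $\psi(1)=1$ and $\psi(2)=-1$. Take $R$ large compared with the Lipschitz constants of the $r(\alpha)$, $\alpha\in K$. Then the new error at any $x\in\partial X$ lies strictly between its values at $(1-\varepsilon)x$ and $(1-2\varepsilon)x$. This remains true after a sufficiently fine mollification of $h_\varepsilon$, and the mollified functions tend to zero in $\mathfrak B$ by Remark 1. The closed set is therefore nowhere dense.

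Now let $f$ be typical and $\alpha\in W(f)$. By (1.2) there are interior extreme points $x_i$, with signs $\theta_i$ and weights $\lambda_i>0$, such that $\sum\lambda_i\theta_ig(x_i)=0$ for every $g=v_0(-,\alpha)^Tu$. By translation invariance,

$$\sum_i\lambda_i\theta_ig(x_i+y)=0$$

for all small $y$. If $\theta g(x)\ge0$ on $Y_\varepsilon(\alpha)$, every term is nonnegative. Then $g$ vanishes on an open set, and $u=0$. Thus $\alpha$ is $\varepsilon$-sharp for every $\varepsilon$, and Theorem 1 applies. ∎

*Remark.* Case (ii) includes the exponential sums $\sum_kc_k\exp(b_k^Tx)$ with nonzero coefficients and distinct frequencies $b_k\in\mathbb R^d$. The next example shows that the conclusion can fail for an unperturbed family.

EXAMPLE 2. Let $X=[-1,1]$, $\Omega=U=(-2,2)^2$, and

$$\phi(x,\alpha)=-(x-\alpha_1)^3-20\alpha_2x+10\alpha_2^2.$$

Hypothesis (H1) holds. If $f>200$, then $r>0$ and $F$ is nonincreasing in $\alpha_1$. So there is no strict local best approximation, and by Theorem 1, $L(f)$ is empty for typical $f>200$.

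On the other hand, the mixed derivative of $-\phi(x,(t,t))$ with respect to $x$ and $t$ is $20-6(x-t)$, which is positive on $[-1,1]^2$. Hence the largest maximizer of $r(-,(t,t))$ is a nondecreasing function of $t$. As a nondecreasing map of $[-1,1]$ into itself, it has a fixed point $t$. At $\alpha=(t,t)$ the point $x=t$ is extreme and $v_0(t,\alpha)=0$. Thus $W(f)$ is not empty.

Finally we characterize the local best approximations themselves. We now replace the inequality constraints by

$$p_j(x,\alpha)+g_j(x)\ge0,\qquad j=1,\dots,m,$$

and regard $(f,g)\in\mathfrak B^{m+1}$ as the data. The feasible set is denoted by $\Omega(g)$. A feasible point is *regular* if the conditions in (H2) hold there.

**THEOREM 4.** *Assume* (H1). *For typical data $(f,g)$, a regular feasible point $\alpha$ is a local best approximation if and only if it has exactly $q=n-l+1$ active points and their vectors satisfy*

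$$0\in\operatorname{int}\operatorname{conv}\{P(\alpha)a_1,\dots,P(\alpha)a_q\},\tag{4.3}$$

*the interior being taken in $\ker A(\alpha)$. In that case there is $\gamma>0$ such that $F(\beta)\ge F(\alpha)+\gamma|\beta-\alpha|$ for all feasible $\beta$ near $\alpha$.*

*Proof.* If the growth estimate fails, a limit of normalized differences $\beta-\alpha$ is a unit vector $u\in\ker A(\alpha)$ with $a_i^Tu\ge0$ for all $i$. This is excluded by (4.3). Thus the condition is sufficient, and the argument uses the data only at the $q$ points.

For necessity, consider closed rational balls $D_0,D_1,D_2$ in $U$, each contained in the interior of the next, and a set $\mathcal U$ from a countable base of open sets of data. We require that $\phi$ be injective on $D_2$ and that, for all data in $\mathcal U$, every feasible point of $D_2$ be regular and $F>4\operatorname{diam}\phi(D_2)$ on $D_2$.

Let $\mathcal A$ be the set of data in $\mathcal U$ for which some feasible point of $D_0$ minimizes $F$ over $\Omega(g)\cap\operatorname{int}D_2$. It is closed in $\mathcal U$, because a regular point can be approximated by feasible points for neighboring data. Every regular local best approximation with positive error is such a minimizer for one of these countably many choices. We discard the relative boundary of each $\mathcal A$.

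Let $\mathcal G_k$ be the set of data for which every minimizer of $F$ over $\Omega(g)\cap D_1$ has the following two properties: its active points can be covered by $q$ sets of diameter less than $1/k$, each with a single index $j$, and some $q$ of them satisfy (4.3). It suffices to show, for each $k$, that the interior of $\mathcal G_k$ is dense in the interior of $\mathcal A$.

Start from data in the interior of $\mathcal A$ with $f\in C^\kappa(X)$. Apply Lemma 3 to $K=\Omega(g)\cap D_1$, with $\varepsilon$ so small that $(f_{\alpha,\varepsilon},g)$ is still in the interior of $\mathcal A$. The unique minimizer $\alpha$ then lies in $D_0$, so it is $\varepsilon$-sharp. By Lemma 2(ii), the open set $Y=Y_\varepsilon(\alpha)$ consists of signed extreme points for $f_{\alpha,\varepsilon}$.

By sharpness and the compactness of the unit sphere, we can choose finitely many points of $Y$ and finitely many active constraint points whose projected vectors have the origin in the interior of their convex hull. This property survives small displacements. By (H1), we may displace the points of $Y$ one after another so that each projected vector lies in no proper subspace of $\ker A(\alpha)$ spanned by chosen constraint vectors and vectors already treated.

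Take a minimal subset whose convex hull contains the origin. It is affinely independent, and all its weights are positive. By regularity it includes a point of $Y$. The vector of the last such point is in the span of the others, so the others span $\ker A(\alpha)$. The subset therefore consists of exactly $q$ points, and it satisfies (4.3).

For $j=0,\dots,m$ choose a smooth function $h_j:X\to[0,1]$ which vanishes precisely at the selected points of index $j$. For small $t>0$ consider the data

$$f_{\alpha,\varepsilon}-th_0\,r^*(\alpha),\qquad g_j+th_j,\quad j=1,\dots,m.\tag{4.4}$$

The active points at $\alpha$ are now exactly the selected ones. Moreover $\alpha$ is still the only feasible minimizer in $D_1$. In a neighborhood of $\alpha$ independent of $t$, this follows from the first paragraph of the proof. Outside that neighborhood it follows, for small $t$, by compactness.

For all data close to (4.4), any feasible minimizer $\beta$ in $D_1$ is close to $\alpha$, by uniqueness and regularity. So $\beta$ is stationary, and its active points lie in small clusters about the selected points. Any $q-1$ of the vectors in (4.3) are linearly independent. Hence, if one cluster were empty, some $u\in\ker A(\beta)$ would have positive product with every active vector at $\beta$, contrary to stationarity. Choosing one point from each cluster gives (4.3) at $\beta$. Thus (4.4) is interior to $\mathcal G_k$, and it is arbitrarily close to the data from which we started. ∎

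*Remark.* When $m=0$, Theorem 4 is a statement about a fixed problem and typical $f$. In general the functions $g_j$ cannot be omitted. Consider approximation on $[-1,1]$ by nonnegative quadratic polynomials, and let $f<0$ attain its minimum at a single point $y$, as a typical negative function does. Then $0$ is a best approximation, but the error of $t(x-y)^2$ exceeds $\|f\|$ by only $o(t)$ as $t\downarrow0$.
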